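# THE COMPLEXITY OF IMAGE DEBLURRING WITH SMOOTH PIXELWISE REGULARIZATION: A DICHOTOMY FOR FIXED NONNEGATIVE BLURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of minimizing $\frac12\|Ax-y\|^2+\lambda\sum_v\phi(x_v)$ over $n\times n$ images when the observation $y$ is the only input. Here $A$ is the full convolution with a fixed nonnegative point spread function of finite support. The penalty belongs to a class of smooth functions that contains $\log(1+x^2)$ and $x^2/(1+x^2)$. If the objective is convex for all $n$, or the blur is supported on a line, accuracy $\varepsilon$ is reached in time polynomial in the input length, $\|y\|_\infty$ and $1/\varepsilon$. We prove that every other case is NP-hard under Turing reductions, even for bounded data. It is hard to come within $n^{2-a}$ of the optimal value for any fixed $a>0$. It is also hard to come within a certain constant mean square error of an optimal image. Thus, for every such two-dimensional blur, the convexity threshold is also the complexity threshold.

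**Mathematics Subject Classification.** 90C26, 90C60, 68Q17, 94A08.

**Keywords.** Image deblurring, nonconvex regularization, global optimization, NP-hardness.

## 1. INTRODUCTION

Consider the regularized deblurring model

$$\min_{x\in\mathbb R^\Lambda} f(x)=\tfrac12\|Ax-y\|^2+\lambda\sum_{v\in\Lambda}\phi(x_v),\tag{1.1}$$

where $\Lambda=\{1,\dots,n\}^2$. The image $x$ is extended by zero, $h$ is the point spread function (PSF), and $Ax=h*x$ is observed on $\Lambda+\operatorname{supp}h$.

Abdollahi and Fatemi [1] developed a conjugate gradient method based on a modified secant condition. They applied it to models of this type with motion blur and Gaussian blur, and listed the smooth penalties

$$\phi(a)=\log(1+a^2)\qquad\text{and}\qquad\phi(a)=\frac{a^2}{1+a^2}.\tag{1.2}$$

For nonconvex objectives, the convergence theory of such methods guarantees only small gradients. In Table 4 of [1], the PSNR for the logarithmic penalty ranges from 12.8 to 21.8 as the conjugate gradient parameter changes. One would like a method that is guaranteed to solve (1.1). We determine for which blurs and regularization parameters an efficient method of this kind can exist.

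**Assumption 1.1.** The following objects are fixed.

- The PSF $h$ is rational, nonnegative and finitely supported, with $\sum h_v=1$. The number $\lambda>0$ is rational.
- The penalty $\phi\in C^3(\mathbb R)$ has bounded second derivative, $\phi(0)=0$, and $\phi(a)\ge c_0\min(a^2,1)$ for some $c_0>0$. It is not quadratic on any neighbourhood of $0$. Both $\phi$ and $\phi'$ can be evaluated to a given number of digits in polynomial time.

Write $\hat u(\zeta)=\sum_vu_ve^{\zeta\cdot v}$ for $\zeta\in\mathbb C^2$, and put

$$\mu=\min_{k\in\mathbb R^2}|\hat h(ik)|^2,\qquad \kappa=-\inf\phi''.$$

The objective is convex for all $n$ exactly when $\lambda\kappa\le\mu$. The penalties (1.2) have $\kappa=1/4$ and $\kappa=1/2$.

Under Assumption 1.1, our results are the following.

- If $\lambda\kappa\le\mu$, or $\operatorname{supp}h$ lies on a line, then (1.1) can be solved to accuracy $\varepsilon$ in time polynomial in the input length, $\|y\|_\infty$ and $1/\varepsilon$ (Proposition 2.1). This is the elementary half.
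- In all remaining cases, an error $n^{2-a}$ in the objective is NP-hard to achieve on bounded data (Theorem 6.3). For comparison, the zero image has error $O(n^2)$. The theorem includes blurs arbitrarily close to the identity and values of $\lambda$ arbitrarily close to the threshold.
- In the same cases, it is NP-hard to approximate an optimal image to a certain constant mean square error. Unless P = NP, no polynomial-time method, whatever its conjugate gradient parameter, can guarantee a PSNR above a fixed level relative to an exact solution.

Section 2 reviews earlier work and treats the tractable cases. Sections 3 and 4 construct a data pattern with two optimal restorations. Section 5 describes the minimizers for many such patterns, and Section 6 gives the reduction.

## 2. A BRIEF REVIEW

Least squares with a sparsity penalty is known to be NP-hard [5, 6, 12]. Those reductions encode the instance in the matrix $A$, so they do not apply to a given blur. The convexity condition $\lambda\kappa\le\mu$ is familiar in deconvolution; see Selesnick and Bayram [14].

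For discrete variables, Barahona [2] proved hardness of planar Ising models with a field, and our final reduction from independent sets follows his idea. The closest result for a fixed convolution is due to Ordentlich and Roth [13]. They proved that maximum-likelihood detection is NP-hard for particular two-dimensional channels with a finite alphabet.

With a finite alphabet, a strong field freezes a pixel and cuts the interactions through it. This is impossible in (1.1), since $\phi''$ is bounded. Moreover, near the threshold, nonconvexity may be visible only on large groups of pixels. We therefore use the interactions between distant groups. The main difficulty is to prove that these interactions are nonzero and have conflicting signs.

**Proposition 2.1.** *If $\lambda\kappa\le\mu$ or $\operatorname{supp}h$ lies on a line, then an image with $f(x)\le\min f+\varepsilon$ can be computed in time polynomial in the input length, $\|y\|_\infty$ and $1/\varepsilon$.*

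*Proof.* The set $\{k:|\hat h(ik)|\le r\}$ has normalized measure $O(r^\alpha)$ on the torus, for some $\alpha>0$. Since $|\hat x(ik)|\le n\|x\|$, Parseval's identity gives $\|Ax\|\ge C^{-1}n^{-2/\alpha}\|x\|$. A minimizer satisfies $\|Ax\|\le2\|y\|$, so its norm is polynomially bounded. In the convex case, gradient descent now suffices.

In the collinear case, $f$ splits into problems on parallel lattice lines, each with interactions of fixed range. We restrict every pixel to a sufficiently fine grid of polynomial size and use dynamic programming. $\square$

**Remark 2.2.** Nonnegativity cannot simply be dropped from the dichotomy. The signed kernel with $\hat h(\zeta)=\sinh\zeta_1+\cosh\zeta_2$ is not collinear and has $\mu=0$. However,

$$\hat h(\zeta)\hat h(-\zeta)=1-\tfrac12\cosh2\zeta_1+\tfrac12\cosh2\zeta_2 .$$

After $x_v$ is multiplied by $(-1)^{\lfloor v_2/2\rfloor}$, all off-diagonal entries of $A^TA$ are nonpositive. The discretized problem is then solved by a minimum cut [11].

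## 3. THE BACKGROUND IMAGE

From now on, $\lambda\kappa>\mu$ and $\operatorname{supp}h$ does not lie on a line. By translation we may assume $h_0>0$. The objective splits over the cosets of the lattice generated by $\operatorname{supp}h$. We put $y=0$ on all cosets but one and identify that one with $\mathbb Z^2$. So we may assume that $\operatorname{supp}h$ generates $\mathbb Z^2$, and that $\Lambda$ is a finite set containing a square of side proportional to $n$.

The operator $A$ is injective on $\ell^2=\ell^2(\mathbb Z^2)$. The operator $J=A^TA$ is convolution with an even kernel, whose support $\operatorname{supp}h-\operatorname{supp}h$ also generates $\mathbb Z^2$.

For a small rational grey level $t$, define

$$\psi(a)=\lambda[\phi(t+a)-\phi(t)-\phi'(t)a],\qquad c=\psi''(0)>0,\qquad N(a)=\psi'(a)-ca,\qquad L=J+cI,$$

$$F_b(s)=\tfrac12\|As\|^2+\sum_v\psi(s_v)-\langle b,As\rangle,\qquad s,b\in\ell^2.$$

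If $b$ is supported in $\Lambda+\operatorname{supp}h$, and on that set

$$y=A(t1_\Lambda)+\lambda\phi'(t)+b,\tag{3.1}$$

then $f(t1_\Lambda+s)=f(t1_\Lambda)+F_b(s)$ for every $s$ supported in $\Lambda$.

**Lemma 3.1.** *For small $|t|$,*

$$F_0(s)\ge\tfrac14\|As\|^2+C^{-1}\sum_v\min(s_v^2,1).\tag{3.2}$$

*Each $F_b$ is weakly lower semicontinuous and has bounded sublevel sets. If $b_k\to b$ and $F_{b_k}(s_k)\to\min F_b$, then a subsequence of $s_k$ converges in $\ell^2$ to a minimizer of $F_b$.*

*Proof.* Choose $\delta$ with $\phi''\ge\phi''(0)/2$ on $[-2\delta,2\delta]$, and let $B=\{v:|s_v|>\delta\}$. Outside $B$ we have $\psi(s_v)\ge C^{-1}s_v^2$. On $B$ we have $\phi(t+s_v)-\phi(t)\ge C^{-1}$. Since $\sum_Bs_v=\sum_j(A(s1_B))_j$,

$$\Big|\lambda\phi'(t)\sum_Bs_v\Big|\le\lambda|\phi'(t)|\sum_{j\in B+\operatorname{supp}h}(|(As)_j|+\delta)\le\tfrac14\|As\|^2+O(|t|)\,|B|.$$

This proves (3.2).

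On a sublevel set of $F_b$, the quantities $\|As\|$, $|B|$ and $\|s1_{B^c}\|$ are therefore bounded, locally uniformly in $b$. Hence $A(s1_B)$ is bounded. In lexicographic order, convolution is a shifted triangular system with nonzero diagonal. So $|B|$ substitutions bound $s1_B$.

Finally, $|\psi(a+a')-\psi(a)-\psi(a')|\le C|aa'|$. If $s_k\rightharpoonup s$, it follows that

$$F_b(s_k)=F_b(s)+F_0(s_k-s)+o(1).$$

Together with (3.2), this gives the remaining assertions. $\square$

The symbol of $L$ is $\hat L(\zeta)=c+\hat h(\zeta)\hat h(-\zeta)$. Let $\mathcal D$ be the component containing $0$ of the open set

$$\{\xi\in\mathbb R^2:\hat L(\xi+ik)\ne0\text{ for all }k\in\mathbb R^2\}.$$

Such components are convex [10, Ch. 6], and $\mathcal D=-\mathcal D$. The set $\mathcal D$ is also bounded. Otherwise it would contain a line $\mathbb R\xi$. But for generic $k$, the exponential sum $z\mapsto\hat L(z\xi+ik)$ has at least two frequencies, and hence has a complex zero.

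The next lemma is the source of the conflicting signs.

**Lemma 3.2.** *For all but finitely many $c>0$, every $k\in\mathbb R^2$ admits a point $\xi\in\partial\mathcal D$ and an odd integer $r$ with $\hat L(\xi+irk)\ne0$.*

*Proof.* Suppose this fails for $c$ and $k$. Assume first that $e^{2ik\cdot v}=1$ on $\operatorname{supp}J$, and hence on $\mathbb Z^2$. Then $g(\xi)=\hat h(\xi+ik)$ is real, and $g(\xi)g(-\xi)=-c$ on $\partial\mathcal D$. So $g$ takes both signs on this connected curve without vanishing, which is impossible.

Otherwise, group the terms of $\hat L$ by the value of $e^{2ik\cdot v}$. There are at least two groups. By Vandermonde's determinant, each group sums to zero on $\partial\mathcal D+ik$. After removing a common phase from a group, we obtain

$$c+Q_1=0\quad\text{and}\quad Q_2=0\quad\text{on }\partial\mathcal D,$$

where each $Q_j$ is a sum $\sum\pm J_ve^{\xi\cdot v}$ over a nonempty subset of $\operatorname{supp}J$. Only finitely many such pairs exist. By Bézout's theorem, $c+Q_1$ and $Q_2$ share an irreducible factor as Laurent polynomials in $e^{\xi_1},e^{\xi_2}$. A factor of $Q_2$ divides $c+Q_1$ for at most one $c$. $\square$

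By Assumption 1.1, we can fix a rational $t$ for which both lemmas apply and $\phi'''(t)\ne0$. Fix $\delta_0>0$ such that $\psi''\ge c/2$ and $\psi'''\ne0$ on $[-2\delta_0,2\delta_0]$.

Distances between pixels will be measured in the norm

$$|v|=\sup_{\xi\in\mathcal D}\xi\cdot v,$$

whose unit ball we denote by $\mathbb B$. For matrices we use the submultiplicative norm $\|M\|_\theta=\sup_v\sum_w|M_{vw}|e^{\theta|v-w|}$. Shifting the contour in Fourier inversion gives $\|L^{-1}\|_\theta<\infty$ for every $\theta<1$.

A diagonal matrix $V$ whose entries tend to zero at infinity is the sum of a finitely supported one and an arbitrarily small one. The Neumann series and Woodbury's formula therefore give the following, for every $\theta<1$.

**(D)** *If $u\in\ell^2$ and $(L+V)u$ has finite support, then $u_v=O(e^{-\theta|v|})$. If $L+V$ is invertible on $\ell^2$, then $\|(L+V)^{-1}\|_\theta<\infty$.*

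Call $\xi\in\partial\mathcal D$ *generic* if $\mathcal D$ has a unique supporting line at $\xi$ and $v\mapsto\xi\cdot v$ is injective on $\operatorname{supp}J$. Generic points are dense in $\partial\mathcal D$. Each determines a unique $u_\xi\in\mathbb B$ with $\xi\cdot u_\xi=1$.

**Lemma 3.3.** *There are a finite set $\Xi$ of generic points and a number $\gamma_0\in(0,\frac14)$ with the following properties.*

1. *For every $k$, the point $\xi$ in Lemma 3.2 can be chosen in $\Xi$.*
2. *The convex hull of $\{u_\xi:\xi\in\Xi\}$ contains $0.99\,\mathbb B$.*
3. *Three of these vectors, $u_1,u_2,u_3$, satisfy $|au_j-a'u_l|\ge\max\{1+2\gamma_0,\,2\gamma_0(a+a')\}$ for $j\ne l$ and all integers $a,a'\ge1$.*

*Proof.* Property 1 follows from density and the compactness of the torus. The closed convex hull of all the $u_\xi$ is $\mathbb B$, as one sees from support functions. This gives property 2 and shows that every extreme point of $\mathbb B$ is a limit of vectors $u_\xi$. Property 3 survives small perturbations if $\gamma_0$ is decreased, so it suffices to find three suitable extreme points.

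Let the extreme points $u,w$ maximize $|\det(u,w)|$ on $\mathbb B^2$. Then $|au+a'w|\ge\max(|a|,|a'|)$. If both $|u\pm w|>1$, take $u,-u,w$. Otherwise we may assume $|u+w|=1$. Maximality then also gives $|au+a'w|\ge|a-a'|$. So $\mathbb B$ is the hexagon with vertices $\pm u,\pm w,\pm(u+w)$, and we take $u,w,-u-w$. $\square$

For each $\xi\in\Xi$, fix a zero $\zeta_\xi$ of $\hat L$ with real part $\xi$.

## 4. A NEW TWO-STATE PATTERN

We need two facts about a nonzero solution $u\in\ell^2$ of $(J+D)u=0$, where $D$ is diagonal. They apply to the difference of two critical points of $F_b$, and to a null vector of a Hessian.

**(U1)** *For generic $\xi$, the support of $u$ contains points $v_k$ with $|v_k|\to\infty$ and $\xi\cdot v_k\ge C^{-1}|v_k|$.*

Indeed, let $w$ maximize $\xi\cdot w$ on $\operatorname{supp}J$. If $u_v\ne0$, the equation at $v+w$ gives $u_{v+w-w'}\ne0$ for some $w'\ne w$ in $\operatorname{supp}J$. Iterating proves the claim.

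**(U2)** *If $D\ge c/2$ outside a square, then $u$ cannot vanish on a sufficiently thick frame surrounding the square.*

Otherwise the inner and outer parts of $u$ solve the equation separately. The inner part is zero by (U1), and the outer part is zero by positivity.

**Lemma 4.1.** *There is a finitely supported $b^\circ$ such that $F_{b^\circ}$ has exactly two global minimizers $s^+,s^-$, with positive definite Hessians $H_\pm$. The vectors $\Delta=s^+-s^-$ and $\rho=L\Delta$ satisfy*

$$\hat\rho(\zeta_\xi)\,\hat\rho(-\zeta_\xi)\ne0\qquad(\xi\in\Xi).\tag{4.1}$$

*All entries of $b^\circ$ are rational, except possibly at one site $j_0$, where $(A\Delta)_{j_0}\ne0$.*

By (D), $s^\pm_v=O(e^{-\theta|v|})$ for every $\theta<1$. Since $\rho=N(s^-)-N(s^+)$ and $N(a)=O(a^2)$, we have $\rho_v=O(e^{-2\theta|v|})$. So the series in (4.1) converge.

*Proof.* All data vectors in this proof have finite support. We use the compactness in Lemma 3.1 throughout.

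*Step 1: more than one minimizer.* Suppose that every $F_b$ has a unique minimizer. Then $\Phi(b)=\min F_b$ is differentiable on each space $\mathbb R^Y$ with $Y$ finite. Given $s^0$, maximize $\Phi(b)+\langle b,As^0\rangle-\frac\alpha2\|b\|^2$ over $\mathbb R^Y$. At the maximum, the minimizer $s$ of $F_b$ satisfies $A(s^0-s)|_Y=\alpha b$. Hence

$$F_0(s)+\alpha^{-1}\|A(s^0-s)|_Y\|^2=\Phi(b)+\langle b,As^0\rangle\le F_0(s^0).$$

As $\alpha\to0$ and $Y$ exhausts $\mathbb Z^2$, this forces $s\rightharpoonup s^0$. By lower semicontinuity, $F_0(s^0)=\sup_b[\Phi(b)+\langle b,As^0\rangle]$, so $F_0$ is convex.

However, $\lambda\kappa>\mu$ provides a number $a$ and a finitely supported $u$ with $\|Au\|^2+\psi''(a)\|u\|^2<0$. This contradicts convexity at the point $a1_{\operatorname{supp}u}$.

*Step 2: two separated groups.* Let the compact set $\mathcal M$ of minimizers of $F_b$ have more than one element. Outside some square, all of them have entries smaller than $\delta_0/2$ in absolute value. By (U1), some coordinate $s_j$ outside this square is not constant on $\mathcal M$. Let $a_-<a_+$ be its extreme values, with midpoint $\bar a$.

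Choose $g=\pm\psi'+(\text{affine function})$, strictly concave on $[a_-,a_+]$ and zero at both ends. On $\mathcal M$ we have $\psi'(s_j)=(A^Tb-Js)_j$, so $g(s_j)$ agrees there with an affine function of $s$. Since $A^T$ has dense range, we can find $b_r$, affine in $r\in[-\alpha,\alpha]$, such that $-\langle b_r,As\rangle$ is within $\alpha^2$ of $g(s_j)+rs_j$ on $\mathcal M$, up to a constant.

Take $\alpha$ small, and then $\varepsilon$ small. Every minimizer of $F_{b+\varepsilon b_r}$ has $s_j$ near $a_-$ or $a_+$. It is near $a_-$ when $r=\alpha$, and near $a_+$ when $r=-\alpha$. By connectedness, both cases occur for some $r$.

Rename this data vector $b$. Its minimizers form two nonempty compact sets $\mathcal M_\pm$, strictly on opposite sides of the hyperplane $s_j=\bar a$. Let $\Phi_\pm$ denote the minima over the two closed half-spaces. They are continuous functions of the data.

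*Step 3: uniqueness and nondegeneracy.* Enlarge the square to contain $j$. Take a frame $S$ as in (U2), so far out that $\beta=A^T1_S$ vanishes on the square. Then $\beta\ge0$, and $\beta>0$ on $S$.

By approximating the functional $s_j$ as above, choose $b'$ arbitrarily close to $b$ with $\Phi_-(b')<\Phi_+(b')$. Let $s'$ attain $\Phi_+(b')$. Let $\varsigma$ be the sign of $\psi'''(0)$. For small $\varepsilon\ge0$, define a small vector $z$, supported where $\beta>0$, by

$$\psi'(s'_v+z_v)-\psi'(s'_v)=\varsigma\varepsilon\beta_v.$$

With $b''=b'+\varsigma\varepsilon1_S+Az$, we have the exact identity

$$F_{b''}(s+z)=F_{b'}(s)+\sum_vg_v(s_v)+\text{const},\qquad g_v(a)=\psi(a+z_v)-\psi(a)-\varsigma\varepsilon\beta_va.$$

Here $g_v'(s'_v)=0$, and $g_v''\ge C^{-1}\varepsilon\beta_v$ on $[-\delta_0,\delta_0]$. The half-space minimizers stay close to $\mathcal M_\pm$, so their entries outside the square lie in this interval. By (U2), for $\varepsilon>0$ the point $s'+z$ is the only minimizer on the plus side, and its Hessian has trivial kernel. This Hessian is a compact perturbation of $L$, so it is positive definite.

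By (U2) again, the restrictions of $\mathcal M_+$ and $\mathcal M_-$ to $S$ are at positive distance. So the perturbation raises $\Phi_--\Phi_+$ by at least $C^{-1}\varepsilon$. If $b'$ is close enough to $b$, some small $\varepsilon>0$ restores equality.

Now repeat this step with the sides exchanged. Take the perturbation so small that the plus minimizer remains unique and nondegenerate.

*Step 4: condition (4.1).* By (D) and the implicit function theorem, $s^\pm$ are $C^1$ functions of the data in the norm $\sup_v|s_v|e^{3|v|/4}$. Hence $\hat\rho(\zeta)$ is $C^1$ for $\zeta=\pm\zeta_\xi$. The two energies remain equal on a hypersurface with normal $A\Delta$. It suffices to show that $\hat\rho(\zeta)$ has a nonzero derivative along this hypersurface.

Write $\xi=\operatorname{Re}\zeta$ and put

$$e_v=e^{\zeta\cdot v},\qquad V_\pm=N'(s^\pm),\qquad w_\pm=-H_\pm^{-1}V_\pm e,\qquad u_\pm=e+w_\pm.$$

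Then $w_\pm=O(e^{\alpha|v|})$ for every $\alpha>0$. Also $H_\pm u_\pm=0$, because $Le=0$. The gradient of $\hat\rho(\zeta)$ with respect to the data is $A(w_+-w_-)$.

Suppose this gradient equals $\nu A\Delta$ with $\nu\in\mathbb C$. Then $w=w_+-w_--\nu\Delta$ satisfies $Aw=0$, so $Lw=cw$. Since $\rho=-V_-\Delta+O(\Delta^2)$, this reads, entry by entry,

$$(c+V_-)w=-(V_+-V_-)u_++O(\Delta^2).\tag{4.2}$$

Thus $e^{-\xi\cdot v/2}w_v$ decays exponentially. Taking Fourier transforms with this weight in $h*w=0$ gives $w=0$.

At distant sites, $|V_+-V_-|\ge C^{-1}|\Delta|$, because $\psi'''(0)\ne0$. So (4.2) shows that $u_+$ is bounded on the support of $\Delta$. But $u_+$ grows exponentially along the sequence given by (U1). This is a contradiction.

Finitely many small moves along the hypersurface now give (4.1). Finally, round all entries except the one at $j_0$, and adjust that entry to keep the energies equal. $\square$

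Two copies of this pattern at displacement $v$ will interact through the even function

$$K(v)=\langle\Delta,L\Delta(\cdot-v)\rangle,\qquad \hat K(\zeta)=\hat\rho(\zeta)\hat\rho(-\zeta)/\hat L(\zeta).$$

It satisfies $K(v)=O(e^{-\theta|v|})$ for every $\theta<1$. For a small fixed $\gamma>0$ and large $R$, put

$$\eta=e^{-(1+2\gamma)R},\qquad \mathcal G=\{v\in\mathbb Z^2:\ R\le|v|\le(1+\gamma)R,\ |K(v)|\ge\eta\}.$$

**Lemma 4.2.** *For each $\xi\in\Xi$ and all large $R$, the set $\mathcal G$ contains a vector $v$ with $v/|v|=u_\xi+o(1)$. For all large $R$, there are also integers $a_v$ such that*

$$\sum_{v\in\mathcal G}a_vv=0,\qquad\prod_{v\in\mathcal G}(\operatorname{sign}K(v))^{a_v}=-1.\tag{4.3}$$

*Proof.* Pairings in this proof are bilinear. Let $e_v=e^{\zeta_\xi\cdot v}$, and let $\chi$ be the indicator of $|v|\le(1+\gamma/2)R$. Since $LK=O(e^{-3|v|/2})$,

$$\langle K,L(\chi e)\rangle=\langle LK,\chi e\rangle\longrightarrow\hat\rho(\zeta_\xi)\hat\rho(-\zeta_\xi)\ne0.$$

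The vector $L(\chi e)$ is supported on $O(R)$ sites with $|v|=(1+\gamma/2)R+O(1)$. One of them therefore satisfies

$$|K(v)|\,e^{\xi\cdot v}\ge(CR)^{-1}.\tag{4.4}$$

This site lies in $\mathcal G$. The decay of $K$ forces $\xi\cdot v\ge(1-o(1))|v|$, so its direction tends to $u_\xi$.

We also need an upper bound. The Łojasiewicz inequality [4] bounds an analytic function below, on a compact set, by a power of the distance to its zeros. It gives $|\hat L(\theta\xi+ik)|\ge C^{-1}(1-\theta)^\nu$ for $0\le\theta<1$ and some $\nu$. Fourier inversion with $\theta=1-1/|v|$ yields

$$|K(v)|\,e^{\xi\cdot v}\le C|v|^\nu\qquad(|v|\ge1).\tag{4.5}$$

Suppose (4.3) has no solution along a sequence $R\to\infty$. Then the signs define a homomorphism on the group generated by $\mathcal G$, and it extends to a character $e^{ik_R\cdot v}$ of $\mathbb Z^2$. Pass to a subsequence with $k_R\to k$. Choose $\xi\in\Xi$ and an odd $r$ with $\hat L(\xi+irk)\ne0$, and put $\zeta=\xi+irk_R$.

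Let $\omega\ge0$ be smooth, supported in $1<|v|<1+\gamma$, and equal to $1$ near $|v|=1+\gamma/2$. Define

$$T(g)=\sum_vK(v)e^{\zeta\cdot v}g(v),\qquad g_R=\omega(\cdot/R).$$

The terms of $T(g_R)$ with $v\in\mathcal G$ are nonnegative. The other terms total $O(R^2e^{-\gamma R})$. So (4.4) gives $|T(g_R)|\ge(CR)^{-1}$.

On the other hand, $L(e^{\zeta\cdot v}g)=e^{\zeta\cdot v}(\hat L(\zeta)g+\partial g)$, where

$$\partial g(v)=\sum_wJ_we^{-\zeta\cdot w}(g(v-w)-g(v)).$$

Pair this identity with $K$. It shows that $\hat L(\zeta)T(g)+T(\partial g)$ is exponentially small for bounded $g$ supported near the annulus. Since $\partial^lg_R=O(R^{-l})$, iteration and (4.5) give $T(g_R)=O(R^{\nu+2-l})$ for every $l$. This contradicts the lower bound. $\square$

## 5. GLOBAL MINIMIZERS FOR MANY PATTERNS

Fix $\theta\in[0.95,1)$. Let $P\subset\mathbb Z^2$ be a finite nonempty set with mutual distances at least $R$. For $\sigma\in\{+,-\}^P$ and $\|\tau\|_\infty\le e^{-0.9R}$, put

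$$b=\sum_{p\in P}(b^\circ+\tau_p1_{\{j_0\}})(\cdot-p),\qquad\bar s(\sigma)=\sum_{p\in P}s^{\sigma_p}(\cdot-p).\tag{5.1}$$

In this section $R$ is large, and the constants do not depend on $R,P,\sigma,\tau$.

**Lemma 5.1.** *There is $\delta>0$ such that $F_b$ is convex on $U_\sigma=\{s\in\ell^2:\|s-\bar s(\sigma)\|_\infty\le\delta\}$ and has a unique critical point $s(\sigma)$ there. It satisfies*

$$\|s(\sigma)-\bar s(\sigma)\|_\infty\le C(e^{-\theta R}+\|\tau\|_\infty),\qquad|s(\sigma)_v|\le Ce^{-\operatorname{dist}(v,P)/2}.\tag{5.2}$$

*The change $u_p$ in $s(\sigma)$ caused by switching $\sigma_p$ from $-$ to $+$ satisfies*

$$|u_p(v)|\le Ce^{-\theta|v-p|},\qquad\|u_p-\Delta(\cdot-p)\|_\infty\le Ce^{-0.9R}.\tag{5.3}$$

*Proof.* Let $H=L+V$, where $V$ is diagonal and within $O(\delta)$ of $N'(\bar s(\sigma))$. Let $H_p$ be the translate of $H_{\sigma_p}$ to $p$. Define $B$ by taking its row $v$ from $H_p^{-1}$, where $p$ is a point of $P$ nearest to $v$. Then

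$$(BH-I)_{vw}=(H_p^{-1})_{vw}(H-H_p)_{ww}.$$

The last factor is bounded, and it is $O(\delta)+o(1)$ for $|v-w|\le R/4$. Applying (D) with an exponent larger than $\theta$ gives $\|BH-I\|_\theta\le\frac12$. Since $H$ is symmetric, it is invertible, with $\|H^{-1}\|_\theta\le C$.

For positivity we use IMS localization [7]. Take a smooth partition $\sum_l\omega_l^2=1$ at scale $R$, with supports of diameter at most $R/4$. Then

$$\langle u,Hu\rangle=\sum_l\langle\omega_lu,H\omega_lu\rangle+O(R^{-2})\|u\|^2.$$

On each support, $H$ is close to some $H_p$. So $H$ is positive definite.

The gradient at $\bar s(\sigma)$ is $O(e^{-\theta R}+\|\tau\|_\infty)$ in $\ell^\infty$. For small $\delta$, the map $s\mapsto s-\nabla^2F_b(\bar s)^{-1}\nabla F_b(s)$ is a contraction on $U_\sigma$, both in $\ell^\infty$ and with the weight $e^{\operatorname{dist}(v,P)/2}$. This proves existence and (5.2), and hence the second bound in (5.3).

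Subtracting two critical point equations gives $(L+V)u_p=0$. Here $V$ is as above outside a fixed ball about $p$. Modify $V$ inside that ball and move the difference to the right-hand side. The bound on $H^{-1}$ then gives the first bound in (5.3). $\square$

Let $E(\sigma)=F_b(s(\sigma))$, and let $D_pE$ be its change when $\sigma_p$ switches from $-$ to $+$.

**Lemma 5.2.** *For $\tau=0$ we have $|D_pE|\le Ce^{-\theta R}$. For every allowed $\tau$ and $p\ne q$,*

$$|D_pD_qE|\le Ce^{-\theta|p-q|},\qquad|D_pD_qE+K(p-q)|\le Ce^{-1.3R}.\tag{5.4}$$

*Proof.* The correction term of the modified secant condition [1, 16] vanishes on quadratics. In our setting this gives the identity

$$F_b(s')-F_b(s)-\tfrac12\langle\nabla F_b(s)+\nabla F_b(s'),s'-s\rangle=\sum_v\Theta(s_v,s_v'),$$

where $\Theta(a,a')=\psi(a')-\psi(a)-\frac12(\psi'(a)+\psi'(a'))(a'-a)$. Thus $D_pE=\sum_v\Theta(s_v,s_v+u_p(v))$.

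On bounded sets, both partial derivatives of $\Theta$ are $O((a'-a)^2)$. Switching $\sigma_q$ therefore changes $D_pE$ by at most

$$C\sum_ve^{-2\theta|v-p|}e^{-\theta|v-q|}\le Ce^{-\theta|p-q|}.$$

The same comparison with the single pattern, whose two energies are equal, gives the bound for $\tau=0$.

For the last estimate, let $s$ be the critical point with $\sigma_p=\sigma_q=-$, and let $u_p,u_q$ be the two changes from it. The gradient at $s+u_p+u_q$ is $O(|u_pu_q|)$ entrywise, and $\sum_v|u_pu_q|\le Ce^{-0.9R}$. By the bound on $H^{-1}$, the energy at this point differs by $O(e^{-1.8R})$ from that of the critical point with $\sigma_p=\sigma_q=+$. Hence

$$D_pD_qE=\langle u_p,Ju_q\rangle+\sum_v[\psi(s+u_p+u_q)-\psi(s+u_p)-\psi(s+u_q)+\psi(s)]_v+O(e^{-1.8R}).$$

Let $\chi$ be the indicator of $|v-p|\le R/2$. Since $Ju_p=\psi'(s)-\psi'(s+u_p)$, the bracket equals $-u_qJu_p+O(|u_p|u_q^2)$. Use this where $\chi=1$, and the symmetric formula elsewhere. We obtain an analogue of Bardeen's tunnelling formula [3]:

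$$D_pD_qE=\langle\chi u_p,Lu_q\rangle-\langle\chi u_q,Lu_p\rangle+O(e^{-1.3R}).$$

After cancellation, only $O(R)$ sites near the boundary of the ball contribute. There both $u_p$ and $u_q$ are $O(e^{-\theta R/2})$. By (5.3), we may replace them by translates of $\Delta$ within the same error. The decay of $\rho$ then makes the first term $O(e^{-1.3R})$ and the second $K(p-q)+O(e^{-1.3R})$. $\square$

The following Peierls-type argument shows that there are no other candidates for a global minimizer. The vector $b'$ allows for rounding of the data.

**Lemma 5.3.** *Fix $\delta'>0$ and let $R$ be large. Suppose that $\Lambda$ contains the $R$-neighbourhood of $P$, and that $\|b'\|\le e^{-R}$. Then every minimizer $s$ of $F_{b+b'}$ among vectors supported in $\Lambda$ satisfies $\|s-\bar s(\sigma)\|_\infty\le\delta'$ for some $\sigma$.*

*Proof.* Let $\tilde s$ be $s$ with all entries of absolute value above $\delta_0$ replaced by zero. Let $B$ consist of these sites together with $P$. On $\Lambda$, the vector $\tilde s$ solves $(J+D)\tilde s=g$, where $c/2\le D\le C$ is diagonal. The vector $g$ is bounded, and it is $O(e^{-R})$ beyond a fixed distance from $B$.

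A symmetric matrix of fixed range, with spectrum in a fixed compact subinterval of $(0,\infty)$, has a uniformly exponentially decaying inverse [8]. Therefore

$$|s_v|\le Ce^{-\operatorname{dist}(v,B)/C}+Ce^{-R}\qquad(v\notin B).\tag{5.5}$$

Take $r$ large and then $R$ much larger; $o(1)$ refers to this order of limits. Join points of $B$ at distance at most $3r$. Let $\mathcal C$ be a component and $\Omega$ its $r$-neighbourhood. Let $b_{\mathcal C}$ be the sum of $b'$ and the terms of $b$ centred in $\mathcal C$.

By (5.5), the coupling across the boundary of $\Omega$ is $o(1)|\mathcal C|$. Replacing $s$ on $\Omega$ and using minimality gives

$$F_{b_{\mathcal C}}(s1_\Omega)\le F_{b_{\mathcal C}}(s')+o(1)|\mathcal C|\tag{5.6}$$

for every $s'$ supported in $\Lambda$ within distance $r/2$ of $\mathcal C$. With $s'=0$, (3.2) yields $|\mathcal C|\le C|\mathcal C\cap P|$.

If $\mathcal C$ contained two or more points of $P$, each would have at least $R/(6r)-1$ points of $\mathcal C$ at distance less than $R/2$. This is impossible for large $R$. So $\mathcal C$ contains exactly one point $p\in P$ and has bounded cardinality.

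Now take for $s'$ a truncation of $s^+(\cdot-p)$ in (5.6). By Lemma 3.1, $s1_\Omega$ is within $o(1)$ of $s^+(\cdot-p)$ or $s^-(\cdot-p)$. Outside all the sets $\Omega$, (5.5) gives $s=o(1)$. $\square$

## 6. HARDNESS FOR GENERAL TWO-DIMENSIONAL BLURS

Choose $\gamma\le0.01$ small in terms of $\gamma_0$, and choose $\theta$ with $\theta(1+\gamma_0)>1+2\gamma$. We draw graphs whose edges, called *links*, join points $p,q$ with $p-q\in\mathcal G$. The sign of a link is the sign of $K(p-q)$. Constants $C_R$ may depend on $R$.

**Lemma 6.1.** *Fix a large $R$, and then a large integer $Z$. Let $\mathcal K$ be a finite subgraph of the square grid, of maximum degree at most $3$, with a sign on each edge. In polynomial time one can place a subdivision of $\mathcal K$ on an $R$-separated set $P\subset\mathbb Z^2$ so that the following hold.*

1. *The vertex $(j,l)$ is placed at $Z(jv+lw)$, for fixed independent $v,w\in\mathcal G$.*
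2. *Each edge becomes a path of at most $C_RZ$ links, whose signs multiply to the prescribed sign.*
3. *For distinct nonadjacent $p,q\in P$, either $|p-q|\ge Z/C_R$, or they are joined by a path of $d$ links, with at most one bend, such that $|p-q|\ge R\max(1+\gamma_0,\gamma_0d)$.*

*Proof.* By Lemmas 3.3 and 4.2, there are $v_1,v_2,v_3\in\mathcal G$ with

$$|av_j-a'v_l|\ge R\max(1+\gamma_0,\gamma_0(a+a'))\tag{6.1}$$

for $j\ne l$ and integers $a,a'\ge1$. Also, the convex hull of $\mathcal G$ lies between $0.98R\,\mathbb B$ and $(1+\gamma)R\,\mathbb B$. Order $\mathcal G$ cyclically by direction, breaking ties symmetrically. The gauge of the hull is linear between consecutive vectors $v',v''$. Hence

$$|av'+a'v''|\ge0.9R(a+a')\qquad(a,a'\ge0).\tag{6.2}$$

First draw $\mathcal K$ in the plane using the basis $v,w$. Redraw a neighbourhood of each vertex so that its edges leave along distinct vectors among $v_1,v_2,v_3$, and then continue parallel to $v$ or $w$. Insert a rectangular detour in every edge. Replace each corner by a short convex chain through all intermediate vectors of $\mathcal G$.

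Every edge now uses every vector of $\mathcal G$ up to sign, and consecutive segments use consecutive vectors. Only finitely many local drawings are needed.

Enlarge the drawing by the factor $Z$, and round each segment to an integer multiple of its vector. The resulting error at the end of an edge is a bounded element of the lattice generated by $\mathcal G$. Remove it by bounded changes of the multiplicities. If the product of signs is wrong, add the relation (4.3) to the multiplicities.

All points move by at most $C_R$. So segments without a common endpoint stay at least $Z/C_R$ apart. For the remaining pairs of points, use (6.1) and (6.2). $\square$

Finding a maximum independent set is NP-hard for planar graphs of maximum degree $3$ [9]. Such a graph can be drawn in polynomial time along the lines of a grid of polynomial size [15]. Give its vertices weights $w_u\in\{1,\frac32\}$, and let $W^*$ be the largest weight of an independent set.

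Stretch the drawing by the factor $100\ell$, where $\ell$ is a large constant multiple of the number of vertices. Call the resulting grid graph $\mathcal K$. On each drawn edge, mark one grid edge in the middle of a stretched segment as a *contact*. Deleting the contacts leaves one connected *wire* for each vertex $u$. Besides this, we use only the following property.

**(G)** *The drawing has size polynomial in $\ell$. Contacts are at grid distance at least $10\ell$ from each other. Vertices of $\mathcal K$ at grid distance $r\le\ell$ are joined in $\mathcal K$ by a path of length at most $5r$.*

**Algorithm 6.2.** Construction of the observed image.

- **Step 1.** Apply Lemma 6.1 with sign $-1$ on contacts and $+1$ elsewhere. Select one *contact link* in each subdivided contact. Deleting these links divides $P$ into wires. Let $p(u)$ be the position of the vertex $u$.
- **Step 2.** Choose signs $o_p$, equal to $+$ at the vertices of $\mathcal K$, such that $o_po_qK(p-q)$ is negative on contact links and positive on all other links. Encode $\sigma$ by $m_p=1$ if $\sigma_p=o_p$, and $m_p=0$ otherwise.
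- **Step 3.** Put $\vartheta=\eta/10$ and $Q=E-M$, where
$$M(m)=\sum_{\text{contact links}}|K(p-q)|\,m_pm_q+\sum_{\text{other links}}\tfrac12|K(p-q)|(m_p-m_q)^2-\vartheta\sum_uw_um_{p(u)}.$$
- **Step 4.** Order $P$. Let $m^p$ be the indicator of the points that precede $p$ and lie in its wire. Find $\tau$ with $\|\tau\|_\infty\le e^{-0.9R}$ such that
$$|Q(m^p+1_{\{p\}})-Q(m^p)|\le\vartheta/(20|P|)\qquad(p\in P).\tag{6.3}$$
- **Step 5.** Take $n$ proportional to the side of the drawing, and translate $P$ into $\Lambda$ with a margin proportional to $n$. Output $y$ from (3.1) and (5.1), rounded to $n$ binary places.

**Theorem 6.3.** *Let Assumption 1.1 hold. Suppose that $\lambda\kappa>\mu$ and that $\operatorname{supp}h$ does not lie on a line. There are constants $Y,\varepsilon_0>0$, depending only on $h,\lambda,\phi$, such that each of the following tasks is NP-hard under polynomial-time Turing reductions, for rational data with $\|y\|_\infty\le Y$.*

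1. *For any fixed $a>0$, find $x$ with $f(x)\le\min f+n^{2-a}$.*
2. *Find $x$ with $n^{-2}\|x-x^*\|^2\le\varepsilon_0$ for some global minimizer $x^*$.*

*Proof.* The parameters $R$ and $Z$ are fixed in this order, independently of the graph. The data produced by Algorithm 6.2 are uniformly bounded.

*The construction takes polynomial time.* We obtain $E(m)$ by minimizing $F_b$ over vectors supported in $\Lambda$, in a box of radius $\delta/2$ about a rational approximation of $\bar s$. By Lemma 5.1, this is a smooth convex problem, and the truncation error is exponentially small in $n$. Only fixed rational approximations of $s^\pm$ are needed. So $E(m)$ can be computed to inverse polynomial accuracy.

Step 4 prescribes, for each $p$, a value of size $O(e^{-\theta R})$ for one difference $D_pE$. At $\tau=0$ these differences have the same size, by Lemma 5.2. Their Jacobian is

$$\partial(D_pE)/\partial\tau_q=-(Au_p)_{q+j_0}.$$

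By (5.3), it equals $-(A\Delta)_{j_0}I+o(1)$ in the $\ell^\infty$ operator norm, as $R\to\infty$. A residual iteration with a fixed scalar step is therefore a contraction of the allowed box. It reaches (6.3) in $O(\log|P|)$ steps. We run it directly on rational values of the entries $b^\circ_{j_0}+\tau_p$.

*Comparison of $E$ with $M$.* Call a link a *defect* if its term in $M$ is nonzero, and let $d(m)$ be the number of defects. We claim that

$$|Q(m)-Q(0)|\le\tfrac14\eta\,d(m)+\tfrac1{10}\vartheta.\tag{6.4}$$

By (5.4) and Step 2, the second difference of $Q$ in $m_p,m_q$ is bounded by $r_{pq}$, where $r_{pq}=Ce^{-1.3R}$ for links and $r_{pq}=Ce^{-\theta|p-q|}$ otherwise. Switch on the points with $m_p=1$ in order, and compare each increment with (6.3). This gives

$$|Q(m)-Q(0)|\le\tfrac1{20}\vartheta+\sum r_{pq}.$$

The sum runs over pairs with $m_p=1$ such that either $q$ is in the same wire and $m_q=0$, or $q$ is in another wire and $m_q=1$. Any simple path joining such a pair and containing at most one contact link must contain a defect. We distinguish three kinds of pairs.

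- Consider links and the pairs joined by the paths in Lemma 6.1(3). A given defect lies on $O(d)$ of these paths of length $d$. Their total contribution per defect is at most
$$Ce^{-1.3R}+C\sum_{d\ge2}d\,e^{-\theta R\max(1+\gamma_0,\gamma_0d)}\le\eta/8$$
for large $R$.
- Consider the other pairs whose nearest vertices of $\mathcal K$, measured along the drawing, are within grid distance $\ell$. They have $|p-q|\ge Z/C_R$. By (G), they are joined by a path of at most $C_R|p-q|$ links, with at most one contact link. Their contribution per defect is at most $C_R\sum_{r\ge Z/C_R}r^4e^{-\theta r}$. This is at most $\eta/8$ for large $Z$.
- All remaining pairs together contribute at most $C|P|^2e^{-\ell/C_R}\le\vartheta/20$, since $|P|$ is polynomial in $\ell$.

This proves (6.4).

Configurations without defects correspond exactly to independent sets. From an arbitrary $m$, take the vertices with $m_{p(u)}=1$. Discard those whose wire contains a defect, and one endpoint of each defective contact. The result is an independent set $I$. Each defect contributes at least $\eta/2$ to $M$ and removes weight at most $3/2$. So (6.4) gives

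$$E(m)-E(0)\ge-\vartheta\,w(I)+\vartheta\,d(m)-\vartheta/10.$$

When $d(m)=0$, it also gives $E(m)-E(0)\le-\vartheta\,w(I)+\vartheta/10$.

Let $x^*=t1_\Lambda+s^*$ be a global minimizer of $f$. By Lemma 5.3, $s^*\in U_\sigma$ for some $\sigma$, and convexity gives $F_b(s^*)\ge E(\sigma)$. Truncating the points $s(\sigma')$ gives $F_b(s^*)\le\min E+o(1)$ as $n\to\infty$, where the error includes the rounding of $y$. Consequently

$$|\min f-f(t1_\Lambda)-E(0)+\vartheta W^*|\le\vartheta/5.\tag{6.5}$$

Moreover, distinct total weights differ by at least $1/2$. So $\sigma$ has no defects and encodes an independent set of maximum weight.

*Task 1.* Use unit weights, and arrange $T$ copies of the stretched drawing in a square array, at least $100\ell$ apart. Then $n^2\le T\operatorname{poly}(\ell)$. A suitable $T$, polynomial in $\ell$, makes $n^{2-a}\le\vartheta T/5$. Property (G) still holds, and $W^*$ is $T$ times the independence number. By (6.5), the value $f(x)$ determines that number.

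*Task 2.* Choose a nonisolated vertex $u$. Give it weight $3/2$, and give all other vertices weight $1$. If $u$ belongs to some independent set of maximum cardinality, then it belongs to every set of weight $W^*$. Otherwise it belongs to none of them.

Choose a cell of the drawing with corner $u$ that has a segment of an incident edge as one side. We may assume this side is vertical. Widen the row and the column of this cell until it occupies half the width and half the height of the drawing. Place the contact of that edge three quarters of the way along the side from $u$.

Fill the central half of the cell, in each direction, with a brick wall: all horizontal grid edges, and vertical edges in alternating positions. Join the wall horizontally to the midpoint of the chosen side. The maximum degree remains at most $3$, property (G) holds, and the wall belongs to the wire of $u$.

The wall has at least $C^{-1}n^2$ grid vertices $p$, where $C$ now depends on $R$ and $Z$. In every global minimizer, they all have $\sigma_p=+$ if $u$ is selected, and $\sigma_p=-$ otherwise.

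Fix $v_0$ with $\Delta_{v_0}\ne0$, and take $\delta'\le\min(\delta,|\Delta_{v_0}|/10)$ in Lemma 5.3. Then $x^*_{p+v_0}$ is within $|\Delta_{v_0}|/4$ of $t+s^{\sigma_p}_{v_0}$. For a sufficiently small constant $\varepsilon_0$, a majority vote over the pixels $x_{p+v_0}$ recovers the common sign.

We have thus decided whether $u$ lies in a maximum independent set. If it does, select it and delete it together with its neighbours. If it does not, delete it. Repeating this, and selecting isolated vertices directly, finds a maximum independent set. $\square$

## 7. CONCLUSION

Under Assumption 1.1, and unless P = NP, model (1.1) can be solved in time polynomial in the input length, $\|y\|_\infty$ and $1/\varepsilon$ exactly when it is convex for all $n$ or the blur is supported on a line. For the penalties (1.2), horizontal motion blur is tractable for every $\lambda$. A truncated two-dimensional Gaussian blur with rational weights becomes hard as soon as $\lambda>4\mu$ or $\lambda>2\mu$, respectively.

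These are worst-case statements. We have not estimated the constants, and $\varepsilon_0$ may be extremely small. The theorem does not address typical photographs, other boundary conditions, nonsmooth penalties, or penalties on differences of pixels.
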